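\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asspt}[theorem]{Assumption}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Ps}{\mathbf{P}^{\star}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dH}{d_{\mathrm{H}}}
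\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}

\title{Minimax Rates for Partially Observed Trajectory Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observed trajectory inference asks for the law on paths of a latent diffusion, given unpaired samples of some of its coordinates. The existing guarantee for the minimum entropy estimator, due to Gu, Chien and Greenewald, asserts weak convergence in an iterated limit and gives no rate. We show that the estimator converges in total variation to the law of least entropy with the correct observed marginals, and we characterize when this law is the ground truth. Ensemble observability alone does not suffice. We then determine how well this law can be estimated. With $N$ samples at each of $T$ times, and $p$-dimensional observed marginals of H\"older smoothness $\beta>1$, the minimax squared Hellinger risk on the latent path space is of order
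\[
(NT)^{-\frac{2(\beta-1)}{2\beta+p+1}}+T^{-2(\beta-1)}.
\]
The same holds in relative entropy when $\beta>3$. The exponents do not depend on the number of hidden coordinates, and the rate is attained by smoothing the data before minimizing entropy. The main tool is a stability inequality that assumes no regularity of the latent minimizer. We also prove a polynomial rate for the unmodified estimator, which is new even under full observation.
\end{abstract}

\section{Introduction}

Many populations can be measured only through snapshots: a cell is destroyed when it is sequenced, and a repeated survey reaches new respondents each time. Trajectory inference tries to reconstruct the motion of individuals from such data. Lavenant et al.\ \cite{LZKS} proposed to fit the snapshots while penalizing entropy relative to Brownian motion, and Chizat et al.\ \cite{CZHS} turned this into a particle algorithm. Since variables such as velocity are rarely measured, Gu, Chien and Greenewald \cite{GCG} extended the method to a latent state with a known dynamics prior.

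The main theorem of \cite{GCG} (Theorem 3.1 there, stated formally as Theorem C.1) says that under an observability condition the estimator converges weakly to the true law, when first the number of snapshots tends to infinity and then the tuning parameters tend to zero. It assumes a compact state space and a bounded, divergence-free prior, and it says nothing about a finite sample. We improve on it in three steps.

First, we identify the limit for an arbitrary reference process and prove convergence in total variation (Theorem \ref{thm:limit}). We call this limit the \emph{entropic lift} of the observed marginals. It can differ from the truth under the hypotheses stated in \cite{GCG}, so that theorem needs a correction. We give a counterexample, a repair, and a necessary and sufficient condition for recovery. Second, we bound the relative entropy between the same estimator and the truth at every sample size (Theorem \ref{thm:finite}). Third, and this is our main result, we find the minimax rate for the entropic lift, with no logarithmic gap (Theorem \ref{thm:minimax}). The rates allow unbounded hidden coordinates and priors that are neither bounded nor divergence-free.

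\medskip\noindent\textbf{Related works}\quad
The quantitative results closest to ours all concern a fully observed state. Yao, Nitanda, Chen and Yang \cite{YNCY} analyze the estimator of \cite{CZHS} with noisy data, assuming only finite entropy. They bound the squared Hellinger error of Gaussian-smoothed \emph{marginals}, at best by $(NT)^{-1/2}$ up to logarithms, and do not estimate the law on paths. Yao, Kim and Schiebinger prove an $O(1/T)$ bound on path space when the marginals are known exactly \cite{YKS25}, and a stability bound for Schr\"odinger bridges with many marginals \cite{YKS26}. The latter is written in terms of the velocities and scores of the full-state marginals. Yi, Balakrishnan and Mena \cite{YBM} find the minimax rate for the tangent velocity field of a deterministic flow, without assuming spatial smoothness of the density. Their rate, like ours, is the sum of a sampling term and a time-grid term. With a hidden state, Mare\v{c}ek et al.\ \cite{MBLS} obtain rates in a parametric model whose latent factor is shared by the whole population.

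Under full observation, the drift solves a linear elliptic equation whose coefficients can be estimated. Under partial observation, the latent density is itself an unknown of a variational problem, and we have no regularity theory for it. This problem is a relative of the Br\"odinger problem \cite{ACLZ,Bar,Bro}. We borrow from Baradat \cite{Bar}, who builds on \cite{Bre,AF}, the idea of varying a marginal constraint by pushing a minimizer through diffeomorphisms, which we construct by Moser's method \cite{Mos}. There, the first variation produces a pressure field. Here we move only the observed coordinates, bound the second variation, and convert that bound into an entropy estimate between minimizers. We also use Csisz\'ar's geometry of entropy projections \cite{Csi}. The proof of Theorem \ref{thm:finite} combines a source condition, as in convex regularization \cite{BO}, with the change of measure used in PAC-Bayesian bounds \cite{Zha}.

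\medskip\noindent\textbf{Notation}\quad
The latent and observation spaces are $\cX$ and $\cY$, and $\TT=\RR/\mathbb{Z}$. On $\Omega=C([0,1]:\cX)$ the canonical process is $X$, and $\bR\in\mathcal{P}(\Omega)$ has marginals $\bR_t$. We write $E_{\bR}$ for expectation over paths and $\EE$ for expectation over data. Relative entropy is $H$, and $\Ent(\rho)=\int\rho\log\rho$. The squared Hellinger distance $\dH^2(\bR,\bR')=\int(\sqrt{d\bR}-\sqrt{d\bR'})^2$ is at most $H(\bR|\bR')$. The Gaussian density of variance $\sigma^2$, periodized on a torus, is $\cN_\sigma$. The symbol $\nabla$ is a spatial gradient, while $|D^lf|$ is the largest absolute value of a partial derivative of order $l$ in time and space jointly. Constants $c,C$ may change from line to line.

\section{Latent Trajectory Inference}

We use the model of \cite{GCG}. The ground truth $\bP$ is the law of
\begin{equation}\label{eq:sde}
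dX_t=-\Xi(t,X_t)\,dt-\nabla\Psi(t,X_t)\,dt+\sqrt{\tau}\,dB_t,\qquad t\in[0,1],
\end{equation}
where $\Xi$ and $\tau>0$ are known, and $\Psi$ and $\bP_0$ are not. The reference measure $\bW$ solves \eqref{eq:sde} with $\Psi=0$ from a fixed initial law, which is uniform when $\cX$ is compact. Only $Y_t=g(X_t)$ is measured, and its law is $\bQ_t=g_\sharp\bP_t$. At times $t_1<\dots<t_T$ we receive mutually independent samples $Y_{i,j}\sim\bQ_{t_i}$, at least one per time, with empirical measures $\hat\rho_i$. Put $t_0=0$, $t_{T+1}=1$ and $\Delta t_i=t_{i+1}-t_i$.

\begin{definition}[{\cite[Def.~1]{GCG}}]\label{def:obs}
The triple $(g,\Xi,\mathcal{C}_\Psi)$ is \emph{ensemble observable} if, among solutions of \eqref{eq:sde} with $\Psi\in\mathcal{C}_\Psi$, the curve $(\bQ_t)_{t}$ determines the curve $(\bP_t)_{t}$.
\end{definition}

\begin{definition}[Entropic lift]
For a curve $q=(q_t)_{t\in[0,1]}$ of laws or densities on $\cY$, let
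\[
\cA(q)=\inf\{H(\bR|\bW): g_\sharp\bR_t=q_t\text{ for all }t\}.
\]
When $\cA(q)<\infty$, the minimizer $\Ps[q]$ is called the \emph{entropic lift} of $q$.
\end{definition}
The minimizer exists and is unique, because the constraint set is closed and convex, and entropy is strictly convex with compact sublevel sets. The function $\cA$ is convex.

\medskip\noindent\textbf{Theoretical assumptions}\quad
For the limit theorem, $\bP$ and $\bW$ may be any path measures that satisfy the following.

\begin{asspt}[General model]\label{as:general}
The space $\cX$ is Polish, $\cY$ is $\RR^p$ or $\TT^p$, and $g$ is continuous with bounded range. We have $H(\bP|\bW)<\infty$, and the $\bQ_t$ have densities $q_t$ with $\int_0^1\Ent(q_t)\,dt<\infty$. The times satisfy $\max_{0\le i\le T}\Delta t_i=o(1/\log T)$.
\end{asspt}

For rates we split the state into observed and hidden coordinates.

\begin{asspt}[Product model]\label{as:product}
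We have $\cX=\TT^p\times\mathcal{Z}$, where $\mathcal{Z}$ is $\RR^k$ or $\TT^k$, $p\ge1$ and $k\ge0$, and $g(y,z)=y$. The field $\Xi$ is continuous, with bounded continuous first and second spatial derivatives. The initial law is $\bW_0=\mathrm{Leb}\otimes\gamma$, with $\gamma$ standard Gaussian on $\RR^k$ or uniform on $\TT^k$. There are $N$ samples at each time $t_i=(i-1)/T$, and $n=NT$.
\end{asspt}

This includes full observation ($k=0$) and the constant velocity model $\Xi(y,z)=(-z,0)$ with periodic positions. A \emph{density flow} is a positive function $q$ on $[0,1]\times\TT^p$ with $\int q_t=1$ for every $t$. For $\beta>1$ and $M\ge2$, put $\ell=\lceil\beta\rceil-1$. The class $\cQ^\beta(M)$ consists of the density flows $q\ge1/M$ whose partial derivatives of order at most $\ell$ are bounded by $M$, those of order $\ell$ being $(\beta-\ell)$-H\"older with constant $M$. This is a condition on observable quantities only.

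\section{Minimum Entropy Estimation}

\subsection{The limit of the minimum entropy objective}

Up to an additive constant, the objective of \cite{GCG} is
\begin{equation}\label{eq:F}
\mathcal{F}(\bR)=-\frac1\lambda\sum_{i=1}^T\Delta t_i\int\log\big(\cN_\sigma*g_\sharp\bR_{t_i}\big)\,d\hat\rho_i+\tau H(\bR|\bW).
\end{equation}
The cost of the Gaussian blur is measured by $b(\sigma)=\int_0^1H(\bQ_t|\cN_\sigma*\bQ_t)\,dt$.

\begin{theorem}[Consistency in total variation]\label{thm:limit}
Under Assumption \ref{as:general}, $b(\sigma)\to0$ as $\sigma\to0$. Let $\cM\subseteq\mathcal{P}(\Omega)$ be weakly closed and contain $\bP$. Suppose that $H(\cdot|\bW)$ has a unique minimizer $\Ps_\cM$ on $\{\bR\in\cM:g_\sharp\bR_t=\bQ_t\ \forall t\}$, and let $\bR^{T,\lambda,\sigma}$ minimize $\mathcal{F}$ over $\cM$. Then, almost surely,
\[
\lim_{\substack{\lambda,\sigma\to0\\ b(\sigma)/\lambda\to0}}\ \limsup_{T\to\infty}\ \|\bR^{T,\lambda,\sigma}-\Ps_\cM\|_{\mathrm{TV}}=0.
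\]
In particular, the estimator of \cite{GCG}, for which $\cM=\mathcal{P}(\Omega)$, converges to $\Ps[q]$.
\end{theorem}

The proof is in Appendix \ref{app:cons}. The conditions on $\Ent(q_t)$, on the mesh and on $b(\sigma)/\lambda$ do not appear in the statement of \cite{GCG}. The last one is met if $\sigma$ is sent to zero before $\lambda$.

Thus the estimator recovers the truth exactly when $\bP=\Ps[q]$. Definition \ref{def:obs} does not guarantee this.

\begin{proposition}[Observability is not sufficient]\label{prop:counter}
Let $\cX=\RR/2\pi\mathbb{Z}$, $g=\cos$, $\Xi=-1$, $\tau=1$ and $\mathcal{C}_\Psi=\{0\}$, and let $\bP_0$ have density proportional to $2+\sin x$. This system is ensemble observable. Yet $\bP$ is not a weak limit of minimizers of \eqref{eq:F} over $\mathcal{P}(\Omega)$, for any choice of data and tuning parameters.
\end{proposition}

The gap is in \cite[Thm.~C.4]{GCG}, which applies observability to arbitrary path measures, although the definition concerns only solutions of \eqref{eq:sde}. There are two ways to close it.

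\begin{corollary}\label{cor:repair}
In addition to Assumption \ref{as:general}, let $\cX$ be a compact Riemannian manifold without boundary, $\Xi$ Lipschitz and $\Psi\in C^2$. Theorem \ref{thm:limit} holds with $\Ps_\cM=\bP$ in each of the following cases.
\begin{enumerate}[(i)]
\item $\cM=\mathcal{P}(\Omega)$, and every finite-entropy law with observed marginals $\bQ_t$ has marginals $\bP_t$.
\item $(g,\Xi,\mathcal{C}_\Psi)$ is ensemble observable, $\mathcal{C}_\Psi\ni\Psi$ is compact in $C^2$, and $\cM$ is the set of laws of \eqref{eq:sde} with potential in $\mathcal{C}_\Psi$ and arbitrary initial law.
\end{enumerate}
\end{corollary}

Case (i) is the hypothesis that the proof in \cite{GCG} uses. Case (ii) keeps the stated hypothesis and restricts the search to the model class. In the product model there is an exact criterion. Girsanov's theorem and It\^o's formula give, as in \cite[Prop.~C.3]{GCG},
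\begin{equation}\label{eq:Theta}
\log\frac{d\bP}{d\bW}=\Theta:=\theta^-(X_0)+\int_0^1\theta(t,X_t)\,dt+\theta^+(X_1),
\end{equation}
where
\[
\theta^-=\log\frac{d\bP_0}{d\bW_0}+\frac{\Psi(0,\cdot)}{\tau},\qquad
\theta=\frac1\tau\Big(\partial_t\Psi-\tfrac12|\nabla\Psi|^2-\langle\Xi,\nabla\Psi\rangle+\tfrac\tau2\Delta\Psi\Big),\qquad
\theta^+=-\frac{\Psi(1,\cdot)}{\tau}.
\]

\begin{proposition}[Criterion for recovery]\label{prop:crit}
Under Assumption \ref{as:product}, let $\Psi\in C^2$ have bounded spatial Hessian, and let $d\bP_0/d\bW_0$ be positive and continuous with $H(\bP_0|\bW_0)<\infty$. Then $\bP=\Ps[q]$ if and only if $\theta^-,\theta,\theta^+$ do not depend on $z$.
\end{proposition}

The criterion always holds when $k=0$. It also admits potentials that depend on the hidden state. For compact $\mathcal{Z}$ and smooth $\Xi$, take any smooth $\theta(t,y)$ and $\theta^+(y)$, solve $\partial_tf-\langle\Xi,\nabla f\rangle+\frac\tau2\Delta f+\theta f=0$ with $f(1,\cdot)=e^{\theta^+}$, and set $\Psi=-\tau\log f$ and $\bP_0\propto f(0,\cdot)\bW_0$. On the other hand, suppose $\Psi$ is time-independent in the constant velocity model. Then $\theta^+$ forces $\Psi=\Psi(y)$, and the term $\langle z,\nabla\Psi\rangle$ in $\theta$ forces $\Psi$ to be constant.

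\subsection{A finite-sample bound for the same estimator}

When the criterion holds, the iterated limit can be replaced by an explicit bound. The proof is in Appendix \ref{app:finite}.

\begin{theorem}[Rate on path space]\label{thm:finite}
Under Assumption \ref{as:product}, suppose that \eqref{eq:Theta} holds with $\theta^-,\theta,\theta^+$ Lipschitz and independent of $z$, and that $q\in\cQ^2(M)$. Let $\bR^{T,\lambda,\sigma}$ minimize \eqref{eq:F} over $\mathcal{P}(\Omega)$. There are $c,C>0$, independent of $N,T,\lambda,\sigma$, such that if $\lambda,\sigma\le c$ and $n\lambda^2\sigma^p\ge1$, then
\[
\EE\,H(\bR^{T,\lambda,\sigma}|\bP)\le C\Big(\sqrt\lambda+\frac{\sigma^4}{\lambda}+\frac1{n\lambda^2\sigma^p}+\frac1T\Big).
\]
For large $n$, the choice $\lambda=n^{-8/(3p+20)}$, $\sigma=n^{-3/(3p+20)}$ gives the bound $C(n^{-4/(3p+20)}+T^{-1})$.
\end{theorem}

When $k=0$, the hypotheses hold for all smooth $\Xi$ and $\Psi$ and all smooth positive initial densities. The theorem therefore covers the estimator of \cite{CZHS} on the torus. We do not claim that its exponent is sharp.

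\subsection{Stability of the entropic lift}

Optimal rates come from the dependence of $\Ps[q]$ on $q$. For $\eta\in(0,1]$, let $\cS_\eta(M)$ be the set of $C^3$ density flows with
\[
1/M\le q\le M,\qquad \|D^lq\|_\infty\le M\eta^{1-l}\quad(l=1,2,3).
\]
A Lipschitz flow smoothed at scale $\eta$ satisfies bounds of this form.

\begin{theorem}[Stability]\label{thm:stab}
Under Assumption \ref{as:product}, let $q,\tilde q\in\cS_\eta(M)$, and suppose $h=\tilde q-q$ satisfies $\|h\|_\infty\le M\eta$. Then
\[
H\big(\Ps[\tilde q]\,\big|\,\Ps[q]\big)\le C\big(\eta^{-1}\|h\|_\infty+\|Dh\|_\infty+\eta\|D^2h\|_\infty\big)^2,
\]
where $C$ depends only on $M,p,k,\tau,\Xi$.
\end{theorem}

For a perturbation that oscillates at scale $\eta$, the right side is of order $\|Dh\|_\infty^2$. So passing from observed marginals to the whole latent law costs one derivative. Appendix \ref{app:stab} proves a localized version, which is what avoids logarithmic factors below.

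\subsection{The minimax rate}

Our estimator smooths the data at bandwidth $\eta\asymp\max\{n^{-1/(2\beta+p+1)},T^{-1}\}$ and then lifts the result:
\begin{equation}\label{eq:est}
\hat q(t,y)=\sum_{i=1}^Tw_i(t)\,(K_\eta*\hat\rho_i)(y),\qquad \widehat\bP=\Ps[\hat q].
\end{equation}
Here the $w_i$ are local polynomial weights and $K_\eta$ is a higher-order kernel. Appendix \ref{app:upper} specifies them, together with a default value for the rare event that $\hat q$ is not admissible.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Under Assumption \ref{as:product}, fix $\beta>1$ and $M\ge2$, and let
\[
r_{N,T}=(NT)^{-\frac{2(\beta-1)}{2\beta+p+1}}+T^{-2(\beta-1)}.
\]
There are $c,C>0$, depending only on $\beta,M,p,k,\tau,\Xi$, such that for all $N,T\ge1$,
\[
c\,r_{N,T}\le\inf_{\widehat\bR}\sup_{q\in\cQ^\beta(M)}\EE\,\dH^2(\widehat\bR,\Ps[q])\le\sup_{q\in\cQ^\beta(M)}\EE\,\dH^2(\widehat\bP,\Ps[q])\le C\,r_{N,T},
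\]
where the infimum is over all estimators. If $\beta>3$, the same inequalities hold for the loss $H(\,\cdot\,|\Ps[q])$.
\end{theorem}

The theorem does not assume the criterion of Proposition \ref{prop:crit}. Whenever the estimator of \cite{GCG} is consistent and $q\in\cQ^\beta(M)$, we have $\bP=\Ps[q]$, so the upper bound is a rate for the ground truth. The lower bound holds for every prior $\Xi$. Its proof uses smooth flows only. When $k=0$ and $\Xi$ is smooth, their lifts are laws of \eqref{eq:sde}, with $\Psi$ the smooth solution of $\Div(q\nabla\Psi)=\partial_tq-\frac\tau2\Delta q-\Div(q\Xi)$.

For a fixed budget $n$, any design with $T\gtrsim n^{1/(2\beta+p+1)}$ is rate-optimal, including one sample per snapshot. The rate approaches $1/n$ as $\beta$ grows. Finally, $\widehat\bP$ needs no new objective function. By Theorem \ref{thm:limit}, the minimizer of \eqref{eq:F} approximates it in total variation when given enough synthetic snapshots drawn from $\hat q$.

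\section{Conclusion}

Minimum entropy estimation under partial observation recovers the entropic lift of the observed marginals. We have characterized when this is the ground truth, and shown that its minimax rate is that of one derivative of the observed density flow. The rates require periodic observed coordinates and a density bounded below, their constants depend on the hidden dimension, and the estimator \eqref{eq:est} uses $\beta$ and $M$. Adaptation to $\beta$, the sharp rate of the unmodified estimator, and rates for the restricted estimator of Corollary \ref{cor:repair}(ii) remain open.

\appendix

\section{Ensemble Observability and the Entropic Lift}

Both propositions of Section 3.1 rest on one observation. Write $Y$ for the whole observed path.

\begin{lemma}\label{lem:cond}
If $\bR$ is an entropic lift, or minimizes \eqref{eq:F} over $\mathcal{P}(\Omega)$, then $d\bR/d\bW$ is a function of $Y$.
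\end{lemma}
\begin{proof}
Replacing $f=d\bR/d\bW$ by $E_\bW[f\mid Y]$ preserves the law of $Y$. By Jensen's inequality, it strictly lowers the entropy unless $f=E_\bW[f\mid Y]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
For any initial law, $X_t=X_0+t+B_t$, so
\[
E\cos(lX_t)=e^{-l^2t/2}\operatorname{Re}\big(e^{ilt}\,Ee^{ilX_0}\big),\qquad l\ge1.
\]
The left side is determined by $\bQ_t$, because $\cos(lx)$ is a polynomial in $\cos x$. Varying $t$ recovers every Fourier coefficient of the initial law. This proves observability.

Let $\bW^0$ be the law of Brownian motion on the circle with uniform start. Let $L$ be the total displacement of the path lifted to $\RR$, a continuous function on $\Omega$. Then $d\bW/d\bW^0=e^{L-1/2}$. Consider the bounded continuous function $F=\sin(X_0)e^{-L-|L|}$. By Lemma \ref{lem:cond}, a minimizer $\bR$ has a density $f(Y)$, and so
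\[
E_\bR F=e^{-1/2}E_{\bW^0}\big[\sin(X_0)\,e^{-|L|}f(Y)\big]=0.
\]
Indeed, the reflection $X\mapsto-X$ preserves $\bW^0$, $|L|$ and $Y$, and changes the sign of $\sin X_0$. Under $\bP$, the variables $X_0$ and $L$ are independent and $E_\bP\sin X_0>0$, so $E_\bP F>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:repair}]
In case (ii), $\cM$ is weakly closed: along a subsequence the potentials converge in $C^2$, and the martingale problem passes to the limit. In both cases, a finite-entropy $\bR\in\cM$ with observed marginals $\bQ_t$ has marginals $\bP_t$. We now argue as in \cite{LZKS}. Formula \eqref{eq:Theta} holds on $\cX$, the functions $\theta$ and $\theta^+$ are bounded, and $\theta^-\in L^1(\bP_0)$. Hence $E_\bR\Theta=E_\bP\Theta$, and
\begin{equation}\label{eq:pyth}
H(\bR|\bW)=H(\bR|\bP)+E_\bR\Theta=H(\bR|\bP)+H(\bP|\bW).
\end{equation}
So $\bP$ is the unique minimizer.
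\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
If the three functions do not depend on $z$, they are bounded, and $E_\bR\Theta$ depends only on the observed marginals. Then \eqref{eq:pyth} gives $\bP=\Ps[q]$.

Conversely, let $\bP=\Ps[q]$. By Lemma \ref{lem:cond}, $\Theta$ is $\bW$-almost surely a function of $Y$. Since $\Xi$ has linear growth, $\bW$ is equivalent to the law of the driftless process with the same initial law. Under that law the observed and hidden paths are independent, and each has full support. As $\Theta$ is continuous on $\Omega$, it follows that $\Theta(y(\cdot),z(\cdot))$ does not depend on the path $z(\cdot)$ at all.

Fix a constant path $y$ and two points $z,z'$. For a closed interval $I\subseteq[0,1]$, take uniformly bounded hidden paths that converge pointwise to $z$ on $I$ and to $z'$ elsewhere, and compare them with the constant path $z'$. By dominated convergence, $I=\{0\}$ and $I=\{1\}$ give $\theta^\mp(y,z)=\theta^\mp(y,z')$. Intervals $I\subset(0,1)$ give $\int_I[\theta(t,y,z)-\theta(t,y,z')]\,dt=0$, so the continuous integrand vanishes.
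\end{proof}

\section{Proofs for Consistency}\label{app:cons}

For a path measure $\bR$ write $r^\sigma_t=\cN_\sigma*g_\sharp\bR_t$, and put $q^\sigma_t=\cN_\sigma*q_t$. Let $\nu=q_t(y)\,dt\,dy$ and $\hat\nu=\sum_{i=1}^T\Delta t_i\,\delta_{t_i}\otimes\hat\rho_i$, with integrals denoted by $\nu[\cdot]$ and $\hat\nu[\cdot]$. The fit term in \eqref{eq:F} is $-\hat\nu[\log r^\sigma]/\lambda$. For finite-entropy $\bR,\bR'$ and $\bM=(1-\eps)\bR+\eps\bR'$, we use the identity
\begin{equation}\label{eq:mix}
(1-\eps)H(\bR|\bM)+\eps H(\bR'|\bM)=(1-\eps)H(\bR|\bW)+\eps H(\bR'|\bW)-H(\bM|\bW).
\end{equation}

\subsection{Proof of Theorem \ref{thm:limit}}

Let $\cY_0$ be a compact set containing the range of $g$.

\emph{Step 1: $b(\sigma)\to0$.} Partition $\cY$ into cubes $I$ of side comparable to $\sigma\le1$. On $I$ we have $q^\sigma_t\ge c\,\bQ_t(I)/|I|$. Hence $\nu[1/q^\sigma]\le c^{-1}\sum_{I\cap\cY_0\neq\emptyset}|I|\le C$, and the negative parts of $\log q^\sigma$ are uniformly $\nu$-integrable. Also $q^\sigma\to q$ in $L^1$, hence in $\nu$-measure. Fatou's lemma gives $\liminf\nu[\log q^\sigma]\ge\nu[\log q]$. Since $0\le b(\sigma)=\nu[\log q]-\nu[\log q^\sigma]$, the claim follows.

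\emph{Step 2: $T\to\infty$.} Let $f$ be continuous on $[0,1]\times\cY_0$. The mean of $\hat\nu[f]$ is a Riemann sum for $\nu[f]$. By Hoeffding's inequality, a deviation larger than $\eps$ has probability at most $2\exp(-c\eps^2/\max_i\Delta t_i)$, which is summable in $T$. Using a countable dense set of $f$, we get $\hat\nu\to\nu$ weakly, almost surely. We work on this event.

Fix $\lambda$ and $\sigma$. The map $(\bR,t,y)\mapsto\log r^\sigma_t(y)$ is bounded and continuous on $\mathcal{P}(\Omega)\times[0,1]\times\cY_0$. So minimizers over $\cM$ exist, and comparison with $\bP$ places all of them in one compact sublevel set of $H(\cdot|\bW)$. On that set, $\hat\nu[\log r^\sigma]\to\nu[\log r^\sigma]$ uniformly, by the Arzel\`a--Ascoli theorem. Put $D_\sigma(\bR)=\int_0^1H(q_t|r_t^\sigma)\,dt=\nu[\log q]-\nu[\log r^\sigma]$. Comparison with $\Ps_\cM$ now gives
\begin{equation}\label{eq:limsup}
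\limsup_{T\to\infty}\Big[\tau H(\bR^{T,\lambda,\sigma}|\bW)+\frac1\lambda D_\sigma(\bR^{T,\lambda,\sigma})\Big]\le\tau H(\Ps_\cM|\bW)+\frac{b(\sigma)}\lambda.
\end{equation}

\emph{Step 3: $\lambda,\sigma\to0$.} Suppose the conclusion fails. By \eqref{eq:limsup}, there are $\sigma_l\to0$ and $\bR^l\in\cM$, bounded away from $\Ps_\cM$ in total variation, with
\[
\limsup_lH(\bR^l|\bW)\le H(\Ps_\cM|\bW),\qquad D_{\sigma_l}(\bR^l)\to0.
\]
Along a subsequence, $\bR^l\to\bR\in\cM$ weakly. By Pinsker's inequality, $g_\sharp\bR_t=\bQ_t$ for almost every $t$, and then for every $t$ by continuity. Lower semicontinuity and uniqueness give $\bR=\Ps_\cM$.

Apply \eqref{eq:mix} to $\bM^l=\frac12(\bR^l+\Ps_\cM)$, which also converges weakly to $\Ps_\cM$. By lower semicontinuity, the right side has nonpositive upper limit. So $H(\bR^l|\bM^l)\to0$, and Pinsker's inequality gives $\|\bR^l-\Ps_\cM\|_{\mathrm{TV}}\to0$. This is a contradiction. \qed

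\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

We bound the log-likelihood by a tangent whose slope encodes $\Theta$. The resulting expression is linear in the estimator, and can be handled by a change of measure. Write $\bR=\bR^{T,\lambda,\sigma}$ and $\kappa=\tau\lambda$. Since $\Theta$ is bounded, $H(\bR|\bP)$ is finite, and $\mathcal{F}(\bR)\le\mathcal{F}(\bP)$ gives
\begin{equation}\label{eq:basic}
H(\bR|\bP)\le\kappa^{-1}\hat\nu[\log r^\sigma-\log q^\sigma]-(E_\bR-E_\bP)\Theta.
\end{equation}

\emph{Step 1: linearization.} Let $i_0=\lceil T\sqrt\lambda\rceil$ and $\eps=i_0/T$, so that $\max(\sqrt\lambda,1/T)\le\eps\le\sqrt\lambda+1/T$. Spread the endpoint terms of $\Theta$ over $i_0$ snapshots by setting
\[
\vartheta_i=\theta(t_i,\cdot)+\eps^{-1}\theta^-\mathbf{1}_{i\le i_0}+\eps^{-1}\theta^+\mathbf{1}_{i>T-i_0},\qquad \zeta_i=\frac{1+\kappa\vartheta_i}{q_{t_i}}.
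\]
Then $\kappa\|\vartheta_i\|_\infty\le C\sqrt\lambda$ and $T^{-1}\sum_i\|\vartheta_i\|_\infty^2\le C/\eps$. Since $\|q^\sigma-q\|_\infty\le C\sigma^2$, for small $\lambda$ and $\sigma$ we have
\[
|\zeta_iq^\sigma_{t_i}-1|\le C(\kappa\|\vartheta_i\|_\infty+\sigma^2)\le\tfrac12.
\]
We use $\log x\le x-1$, and $x-\log(1+x)\le x^2$ for $|x|\le\frac12$. At time $t_i$ these give
\[
\log r^\sigma-\log q^\sigma\le\zeta_ir^\sigma-1-\log(\zeta_iq^\sigma)\le\zeta_i(r^\sigma-q^\sigma)+(\zeta_iq^\sigma-1)^2.
\]
Define two functions of the data and of the path:
\[
U=\frac1{\kappa n}\sum_{i,j}\zeta_i(Y_{i,j})\,\cN_\sigma(Y_{i,j}-Y_{t_i}),\qquad F=U-\Theta-E_\bP[U-\Theta].
\]
Then \eqref{eq:basic} becomes $H(\bR|\bP)\le E_\bR F+C(\sqrt\lambda+\sigma^4/\lambda)$. The Donsker--Varadhan inequality states that $2E_\bR F\le H(\bR|\bP)+\log E_\bP e^{2F}$. Combining the two bounds and applying Jensen's inequality,
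\begin{equation}\label{eq:dv}
\EE H(\bR|\bP)\le\log E_\bP\EE\,e^{2F}+C(\sqrt\lambda+\sigma^4/\lambda).
\end{equation}

\emph{Step 2: fluctuation.} A centered variable $\xi$ with $|\xi|\le C$ satisfies $Ee^{2\xi}\le\exp(C'E\xi^2)$. For a fixed path, $F-\EE F$ is a sum of $n$ independent centered variables. Each is bounded by $C/(\lambda n\sigma^p)\le C$. Each has variance at most $C/(\lambda^2n^2\sigma^p)$, because $\int\cN_\sigma^2\le C\sigma^{-p}$. Therefore
\[
\EE\,e^{2F}\le\exp\big(2\,\EE F+C/(n\lambda^2\sigma^p)\big).
\]

\emph{Step 3: bias.} The factor $1/q_{t_i}$ in $\zeta_i$ cancels the sampling density. So $\EE F=V-E_\bP V$, where
\[
V=\frac1T\sum_i(\cN_\sigma*\vartheta_i)(Y_{t_i})-\Theta.
\]
We have $|V|\le C$. By Fact \ref{fact}(a) below, $E_\bP\operatorname{dist}(Y_t,Y_{t'})^2\le C|t-t'|$. Since $\theta^-,\theta,\theta^+$ are Lipschitz, removing the convolution costs $C\sigma^2$ in mean square, the Riemann sum costs $C/T$, and the two endpoint averages cost $C\eps$. Hence
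\[
\log E_\bP e^{2(V-E_\bP V)}\le CE_\bP V^2\le C(\sigma^2+\eps).
\]
Insert Steps 2 and 3 into \eqref{eq:dv}, and use $\sigma^2\le\lambda+\sigma^4/\lambda$. \qed

\section{Proofs for Stability}\label{app:stab}

Assumption \ref{as:product} is in force from now on. Let $G$ be the Green function of $\TT^p$, so that $-\Delta G=\delta_0-1$ and $\nabla G\in L^1$. For $h(t,y)$ with zero spatial mean, put $\mathsf{j}=\nabla G*h$, with the convolution taken in $y$. Then
\begin{equation}\label{eq:j}
\Div\mathsf{j}=-h,\qquad|D^l\mathsf{j}|\le|\nabla G|*|D^lh|.
\end{equation}
With $C_0=M^2\|\nabla G\|_{L^1}$, define the local size of $h$ by
\begin{equation}\label{eq:m}
m_h(t,y)=\max_{l\le2}\ \eta^{l-1}\sup_{|y'-y|\le C_0\eta}\big(|D^lh|+|D^l\mathsf{j}|\big)(t,y').
\end{equation}
By \eqref{eq:j}, the following result implies Theorem \ref{thm:stab}.

\begin{theorem}[Stability, localized version of Thm.~\ref{thm:stab}]\label{thm:local}
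For each $q\in\cS_\eta(M)$ there is a measure $\mu_q$ on $[0,1]\times\TT^p$, of mass at most $C(M,p,k,\tau,\Xi)$, such that for every $\tilde q=q+h\in\cS_\eta(M)$ with $\|h\|_\infty\le M\eta$,
\[
H\big(\Ps[\tilde q]\,\big|\,\Ps[q]\big)\le\int m_h^2\,d\mu_q.
\]
\end{theorem}

It matters that $\mu_q$ does not depend on $\tilde q$. For random $\tilde q$, this lets us take expectations under the integral.

\subsection{Variational characterization of the lift}

Mapping paths through a diffeomorphism changes their quadratic variation and makes the entropy infinite. We therefore work with the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_t\rho+\Div\big((a-\Xi)\rho\big)=\tfrac\tau2\Delta\rho,
\end{equation}
understood in distributions, for weakly continuous curves of probability measures on $\cX$. We use three standard results.

\begin{fact}\label{fact}
\begin{enumerate}[(a)]
\item \emph{(Girsanov under finite entropy \cite{Fol,Leo}.)} If $H(\bR|\bW)<\infty$, then under $\bR$ we have $dX_t=(\alpha_t-\Xi)\,dt+\sqrt\tau\,dB_t$ with $\alpha$ adapted, and
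\[
H(\bR|\bW)=H(\bR_0|\bW_0)+\frac1{2\tau}E_\bR\int_0^1|\alpha_t|^2dt.
\]
Consequently, by the entropy inequality at time $0$ and Gronwall's lemma, the second moments of the hidden coordinate and of $\Xi(t,X_t)$ are at most $C(1+H(\bR|\bW))$.
\item \emph{(Superposition \cite[Thm.~2.5]{Tre}, with the entropy bound of \cite[Prop.~1]{Leh}.)} If $(\rho,a)$ solves \eqref{eq:fp} and $\iint(|a|^2+|\Xi|^2)\,d\rho_t\,dt<\infty$, then some $\bR$ has marginals $\rho_t$ and satisfies
\[
H(\bR|\bW)\le H(\rho_0|\bW_0)+\frac1{2\tau}\iint|a|^2\,d\rho_t\,dt.
\]
\item \emph{(Entropy production \cite{Fol}, \cite[\S7.4]{BKRS}.)} If moreover $\Ent(\rho_0)<\infty$ and the second moments of $\rho_t$ are bounded, then $\rho_t\in W^{1,1}$ for almost every $t$, and
\[
\iint|\nabla\log\rho|^2\,d\rho_t\,dt\le\frac4{\tau^2}\iint|a-\Xi|^2\,d\rho_t\,dt+\frac4\tau\big(\Ent(\rho_0)-\Ent(\rho_1)\big).
\]
\end{enumerate}
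\end{fact}

The superposition principle allows degenerate diffusion matrices, so it applies to periodic coordinates by embedding the torus in a Euclidean space.

\begin{proposition}[Energy bounds]\label{prop:energy}
Let $q\ge1/M$ be a $C^1$ density flow with $\|q\|_{C^1}\le M$. Then $\cA(q)\le C$. The marginals $\rho_t$ of $\Ps[q]$ solve \eqref{eq:fp} for a field $a$ such that
\begin{equation}\label{eq:action}
\cA(q)=H(\rho_0|\bW_0)+\frac1{2\tau}\iint|a|^2\,d\rho_t\,dt.
\end{equation}
Put $s=\nabla\log\rho$, $v=a-\Xi-\frac\tau2s$ and $e=1+|a|+|s|+|v|$. Then $\partial_t\rho+\Div(v\rho)=0$ and $\iint e^2\,d\rho_t\,dt\le C$.
\end{proposition}
\begin{proof}
Let $\gamma_t$ solve $\partial_t\gamma_t=\frac\tau2\Delta\gamma_t$ with $\gamma_0=\gamma$. The curve $q_t\otimes\gamma_t$ solves \eqref{eq:fp} with the bounded total drift $\big((\nabla G*\partial_tq+\frac\tau2\nabla q)/q,\,0\big)$. So Fact \ref{fact}(b) gives $\cA(q)\le C$.

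Apply (a) to $\Ps[q]$ and set $a(t,x)=E[\alpha_t\mid X_t=x]$. It\^o's formula gives \eqref{eq:fp}. Jensen's inequality gives ``$\ge$'' in \eqref{eq:action}, and (b) gives ``$\le$''. We have $\Ent(\rho_0)\le H(\rho_0|\bW_0)\le C$, and the second moment bound gives $\Ent(\rho_1)\ge-C$. Hence (c) bounds $s$, and therefore $v$, in $L^2(\rho_t\,dt)$. The continuity equation is a rewriting of \eqref{eq:fp}.
\end{proof}

\subsection{Moving the observed coordinates}

Let $q$ and $\tilde q=q+h$ be $C^1$ density flows, and let $\rho,a,s,v,e$ be associated with $q$ as above. Put $q^\eps=q+\eps h$ for $\eps\in[-\eps_0,1]$, where $\eps_0>0$ is small enough to keep $q^\eps$ positive. For each $t$, define Moser's flow $\phi=\phi^\eps(t,y)$ by
\[
\partial_\eps\phi^\eps=u^\eps(t,\phi^\eps),\qquad\phi^0(t,y)=y,\qquad u^\eps=\mathsf{j}/q^\eps.
\]
It is $C^1$ in $(t,y)$ and a diffeomorphism in $y$. Let $A$ be its Jacobian matrix in $y$, and let $\chi=(\nabla\log q^\eps)(t,\phi)$. With subscripts $y$ and $z$ denoting components, define
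\begin{align}
v^\eps&=\big(\partial_t\phi+Av_y,\ v_z\big),\qquad s^\eps=\big(A^{-\top}(s_y-\nabla\log q)+\chi,\ s_z\big),\label{eq:vs}\\
a^\eps&=v^\eps+\tfrac\tau2s^\eps+\Xi(t,\phi,z),\notag\\
S(\eps)&=H(\rho_0|\bW_0)+\Ent(q_0^\eps)-\Ent(q_0)+\frac1{2\tau}\iint|a^\eps|^2\,d\rho_t\,dt.\notag
\end{align}

\begin{proposition}[Competitors]\label{prop:comp}
We have $\cA(q^\eps)\le S(\eps)$, with equality at $\eps=0$. Moreover, $\limsup\cA(\tilde q)\le\cA(q)$ as $\tilde q\to q$ in $C^1$.
\end{proposition}
\begin{proof}
By \eqref{eq:j}, $\partial_\eps q^\eps+\Div(q^\eps u^\eps)=0$. Liouville's formula then gives $q^\eps(t,\phi)\det A=q$. Let $\Phi_t(y,z)=(\phi(t,y),z)$ and $\rho_t^\eps=(\Phi_t)_\sharp\rho_t$. This curve has observed marginals $q^\eps_t$, and
\begin{equation}\label{eq:push}
\rho^\eps_t\circ\Phi_t=\rho_t\,\frac{q^\eps(t,\phi)}{q}.
\end{equation}
The last factor is positive and $C^1$, so $\rho^\eps_t\in W^{1,1}$ for almost every $t$. Differentiating \eqref{eq:push} gives $(\nabla\log\rho^\eps_t)\circ\Phi_t=s^\eps$. Testing the continuity equation for $\rho$ against $f(t,\Phi_t(x))$ shows that $\rho^\eps$ solves the continuity equation with velocity $v^\eps\circ\Phi_t^{-1}$. Therefore $(\rho^\eps,a^\eps\circ\Phi_t^{-1})$ solves \eqref{eq:fp}.

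The density of $\bW_0$ does not depend on $y$, so \eqref{eq:push} also gives
\[
H(\rho_0^\eps|\bW_0)=H(\rho_0|\bW_0)+\Ent(q_0^\eps)-\Ent(q_0).
\]
The field $a^\eps$ is bounded by a multiple of $e$, and the hidden marginals are unchanged. Thus Fact \ref{fact}(b) applies and yields $\cA(q^\eps)\le S(\eps)$. Since $a^0=a$, equality at $\eps=0$ is \eqref{eq:action}.

If $h\to0$ in $C^1$, then $u^\eps\to0$ in $C^1$, uniformly in $\eps\in[0,1]$. At $\eps=1$ it follows that $(\phi,\partial_t\phi,A,\chi)\to(y,0,I,\nabla\log q)$ uniformly. Hence $|a^1-a|\le o(1)\,e$ and $S(1)\to S(0)$.
\end{proof}

\begin{proposition}[Second variation]\label{prop:second}
In the setting of Theorem \ref{thm:local}, $S$ is $C^2$. There is a measure $\mu_q$ of mass at most $C$, not depending on $\tilde q$, such that $S''(\eps)\le\int m_h^2\,d\mu_q$ for $\eps\in[0,1]$.
\end{proposition}
\begin{proof}
Fix $(t,y)$, write $m=m_h(t,y)$, and let dots denote derivatives in $\eps\in[0,1]$. The hypotheses give $m\le C$ and $q^\eps\in\cS_\eta(M)$. They also give $|u^\eps|\le C_0\eta$, so $\phi$ stays in the ball used in \eqref{eq:m}. Note that $\partial_\eps u^\eps=-\mathsf{j}h/(q^\eps)^2$. By the Leibniz rule, at the point $(t,\phi)$,
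\begin{align*}
|D^lu^\eps|+|D^l(h/q^\eps)|&\le C\eta^{1-l}m&&(l\le2),\\
|D^l\partial_\eps u^\eps|&\le C\eta^{2-l}m^2&&(l\le1),\\
|D^l\log q^\eps|&\le C\eta^{1-l}&&(1\le l\le3).
\end{align*}
We now bound each ingredient of $a^\eps$.

\emph{The flow.} We have $\dot\phi=u^\eps$ and $\ddot\phi=\partial_\eps u^\eps+(\nabla u^\eps)u^\eps$. So $|\dot\phi|\le C\eta m$ and $|\ddot\phi|\le C\eta m^2$. The first two $\eps$-derivatives of $\Xi(t,\phi,z)$ are then at most $Cm$ and $Cm^2$.

\emph{Its Jacobian.} Let $J$ be the Jacobian of $(t,y)\mapsto(t,\phi)$. Its blocks include $\partial_t\phi$ and $A$, and $A^{-1}$ is a block of $J^{-1}$. It solves $\dot J=\Gamma J$ starting from the identity, where $\Gamma$ is the space-time Jacobian of $(0,u^\eps)$ at $(t,\phi)$. We have
\[
|\Gamma|\le Cm,\qquad|\dot\Gamma|\le C\big(|D\partial_\eps u^\eps|+|D^2u^\eps|\,|\dot\phi|\big)\le Cm^2.
\]
By Gronwall's lemma, $J$ and $J^{-1}$ are bounded. Their first derivatives are therefore at most $Cm$, and their second derivatives are at most $Cm^2$.

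\emph{The observed score.} Direct differentiation gives
\begin{align*}
\dot\chi&=\nabla(h/q^\eps)+(\nabla^2\log q^\eps)\dot\phi,\\
\ddot\chi&=-\nabla\big((h/q^\eps)^2\big)+2\nabla^2(h/q^\eps)\,\dot\phi+(\nabla^3\log q^\eps)[\dot\phi,\dot\phi]+(\nabla^2\log q^\eps)\ddot\phi.
\end{align*}
The negative powers of $\eta$ cancel in every term, so $|\dot\chi|\le Cm$ and $|\ddot\chi|\le Cm^2$.

The fields $v$ and $s$ in \eqref{eq:vs} are evaluated at the fixed point $(t,y,z)$ and are never differentiated. Hence $|\dot a^\eps|\le Cme$, $|\ddot a^\eps|\le Cm^2e$ and $|a^\eps|\le Ce$. It follows that $\big|\partial_\eps^2|a^\eps|^2\big|\le Cm^2e^2$. On $[-\eps_0,0]$, the same formulas bound $a^\eps,\dot a^\eps,\ddot a^\eps$ by a finite multiple of $e$. So $S$ is $C^2$ by dominated convergence. Finally, $\partial_\eps^2\Ent(q_0^\eps)=\int h_0^2/q_0^\eps\le M\int m_h(0,y)^2\,dy$. We may thus take
\[
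\mu_q(dt,dy)=C\Big(\int_{\mathcal{Z}}e^2\rho\,dz\Big)\,dt\,dy+M\,\delta_0(dt)\,dy,
\]
whose mass is bounded by Proposition \ref{prop:energy}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

The function $f(\eps)=\cA(q^\eps)$ is convex, lies below $S$, and equals $S$ at $0$. For $\eps\in(0,1]$ and $\eps'\in(0,\eps_0]$,
\[
\frac{f(\eps)-f(0)}\eps\ge\frac{f(0)-f(-\eps')}{\eps'}\ge\frac{S(0)-S(-\eps')}{\eps'}.
\]
Letting $\eps'\to0$ gives $f(\eps)\ge f(0)+\eps S'(0)$. The mixture $\bM^\eps=(1-\eps)\Ps[q]+\eps\Ps[\tilde q]$ has observed marginals $q^\eps$, so $H(\bM^\eps|\bW)\ge f(\eps)$. By \eqref{eq:mix},
\[
\eps H(\Ps[\tilde q]\,|\,\bM^\eps)\le(1-\eps)f(0)+\eps f(1)-f(\eps)\le\eps\big(S(1)-S(0)-S'(0)\big).
\]
By Taylor's formula and Proposition \ref{prop:second}, the last bracket is at most $\int m_h^2\,d\mu_q$. Divide by $\eps$ and let $\eps\to0$. Since $\bM^\eps\to\Ps[q]$ and relative entropy is lower semicontinuous in its second argument, the theorem follows. \qed

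\section{Proofs for the Minimax Rate}

\subsection{The upper bound}\label{app:upper}

\textbf{The estimator.} Let $\eta=\max\{n^{-1/(2\beta+p+1)},C_1/T\}$ for a large constant $C_1$, so that $\eta^{2(\beta-1)}\asymp r_{N,T}$. If $\eta$ exceeds a small constant $\eta_0$, output $\Ps[1]$, the lift of the uniform flow.

Otherwise, cover $[0,1]$ by intervals $I\subseteq[0,1]$ of length $\eta$ with bounded overlap, and take a subordinate smooth partition of unity with $|\psi_I^{(l)}|\le C_l\eta^{-l}$. Let $\mathbf{b}_I(t)$ be the vector of powers $0,\dots,\ell$ of $(t-\min I)/\eta$, and set
\[
\Sigma_I=\frac1{T\eta}\sum_{t_i\in I}\mathbf{b}_I(t_i)\mathbf{b}_I(t_i)^\top,\qquad w_i(t)=\frac1{T\eta}\sum_{I\ni t_i}\psi_I(t)\,\mathbf{b}_I(t)^\top\Sigma_I^{-1}\mathbf{b}_I(t_i).
\]
The matrix $\Sigma_I$ is within $C/(T\eta)$ of the Hilbert matrix, so its inverse is bounded when $C_1$ is large. The weights reproduce polynomials of degree at most $\ell$, vanish for $|t-t_i|>\eta$, and satisfy $|w_i^{(l)}|\le C_l\eta^{-l}/(T\eta)$.

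Let $K\in C_c^\infty((-\frac12,\frac12)^p)$ have integral one and vanishing moments of orders $1,\dots,\ell$, and put $K_\eta=\eta^{-p}K(\cdot/\eta)$. Define $\hat q$ by \eqref{eq:est}; it has unit mass at every time. Call $\hat q$ \emph{admissible} if $\hat q\ge1/(2M)$ and, in the case $\beta>3$, also $\hat q\in\cS_1(2M)$. Output $\Ps[\hat q]$ if $\hat q$ is admissible, and $\Ps[1]$ otherwise.

The Hellinger loss is at most $2$. For $\beta>3$ the entropy loss is also bounded by a constant, by Theorem \ref{thm:stab} at scale $1$. So we may assume $\eta\le\eta_0$, and we may discard events of probability $O(\eta^{2(\beta-1)})$.

\medskip\noindent\textbf{Bias.} Let $\mathsf{K}_{\eta,T}f=\sum_iw_i(t)\,(K_\eta*f_{t_i})(y)$, viewing functions on $\TT^p$ as periodic functions on $\RR^p$. This operator reproduces every polynomial $\pi$ in $(t,y)$ of degree at most $\ell$. Hence, at any point $\xi=(t,y)$,
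\[
|D^l(\mathsf{K}_{\eta,T}f-\pi)(\xi)|\le C_l\,\eta^{-l}\sup_{|\xi'-\xi|\le C\eta}|f-\pi|(\xi').
\]
Put $\eta_r=2^{-r}\eta$ and $q^{(r)}=\mathsf{K}_{\eta_r,2^rT}\,q$ for $r\ge0$, so that $q^{(0)}=\EE\hat q$. Take for $\pi$ the Taylor polynomial of $q$ at $\xi$, of degree $\ell$ for the first two bounds below and of degree $0$ for the third:
\begin{equation}\label{eq:bias}
\begin{aligned}
\|D^l(q^{(r)}-q)\|_\infty&\le C\eta_r^{\beta-l}&&(l\le\ell),\\
\|D^l(q^{(r+1)}-q^{(r)})\|_\infty&\le C\eta_r^{\beta-l}&&(l\le3),\\
\|D^lq^{(r)}\|_\infty&\le C\eta_r^{1-l}&&(1\le l\le3).
\end{aligned}
\end{equation}
For small $\eta_0$, both $q^{(r)}$ and $q^{(r+1)}$ lie in $\cS_{\eta_r}(M')$ for a fixed large $M'$. Theorem \ref{thm:stab} gives
\[
\dH(\Ps[q^{(r+1)}],\Ps[q^{(r)}])\le C\eta_r^{\beta-1}.
\]
Since $\beta>1$, these distances are summable, and the lifts converge in $\dH$ to some $\bR$. Also $q^{(r)}\to q$ in $C^1$. So $\bR$ has observed marginals $q$, and Proposition \ref{prop:comp} gives $H(\bR|\bW)\le\liminf\cA(q^{(r)})\le\cA(q)$. Thus $\bR=\Ps[q]$, and
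\begin{equation}\label{eq:chain}
\dH(\Ps[q^{(0)}],\Ps[q])\le C\eta^{\beta-1}.
\end{equation}

\medskip\noindent\textbf{Fluctuation.} Let $h=\hat q-q^{(0)}$. At a fixed point, a partial derivative of $h$ of order $l$ is a sum of independent centered variables. Each is bounded by $C\eta^{-l}/(n\eta^{p+1})$. At most $Cn\eta$ samples contribute, and each falls in the support of the kernel with probability at most $C\eta^p$. So the total variance is at most $C\eta^{-2l}/(n\eta^{p+1})$. Since $n\eta^{p+1}\ge\eta^{-2\beta}$, Bernstein's inequality bounds the $L^\varrho$ norm of this derivative by $C_{\varrho,l}\,\eta^{\beta-l}$, for every $\varrho\ge2$.

On a space-time cube $I$ of side $\eta$, Sobolev's inequality reads $\sup_I|f|\le C\sum_{l\le p+1}\eta^l|I|^{-1}\int_I|D^lf|$. Together with Minkowski's inequality, it gives
\begin{equation}\label{eq:local}
\Big(\EE\sup_I|D^lh|^\varrho\Big)^{1/\varrho}\le C_{\varrho,l}\,\eta^{\beta-l},
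\end{equation}
uniformly in $I$. By \eqref{eq:j} and Minkowski's inequality, the same holds for $\mathsf{j}$. Therefore
\begin{equation}\label{eq:Em}
\sup_{t,y}\ \EE\,m_h(t,y)^2\le C\eta^{2(\beta-1)}.
\end{equation}

\medskip\noindent\textbf{Conclusion.} Fix $\beta'\in(1,\beta)$, with $\beta'>3$ if $\beta>3$. Let $\mathcal{E}$ be the event that $\|D^lh\|_\infty\le\eta^{\beta'-l}$ for all $l\le3$. By \eqref{eq:local} and a union bound over cubes, its complement has probability at most $C_\varrho\eta^{\varrho(\beta-\beta')-p-1}$. For large $\varrho$ this is $O(\eta^{2(\beta-1)})$.

On $\mathcal{E}$, if $\eta_0$ is small and $M'$ is large, $\hat q$ is admissible, $\hat q\in\cS_\eta(M')$ and $\|h\|_\infty\le\eta$. Apply Theorem \ref{thm:local} at the deterministic flow $q^{(0)}$. By \eqref{eq:Em},
\[
\EE\big[\mathbf{1}_{\mathcal{E}}\,H(\widehat\bP\,|\,\Ps[q^{(0)}])\big]\le\int\EE\,m_h^2\,d\mu_{q^{(0)}}\le C\eta^{2(\beta-1)}.
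\]
With \eqref{eq:chain} and the triangle inequality, this proves the Hellinger bound.

If $\beta>3$, then $q$ itself belongs to $\cS_\eta(M')$. The first line of \eqref{eq:bias} shows that \eqref{eq:Em} also holds with $\hat q-q$ in place of $h$, and that $\|\hat q-q\|_\infty\le M'\eta$ on $\mathcal{E}$. Applying Theorem \ref{thm:local} at $q$ proves the bound in relative entropy. \qed

\subsection{The lower bound}

Since $\dH^2\le H$, it suffices to treat the Hellinger loss. The next lemma shows that path laws are separated by derivatives of their observed marginals, whatever the hidden dynamics are.

\begin{lemma}\label{lem:sep}
For $q,q'\in\cQ^\beta(M)$ and smooth $\psi:[0,1]\times\TT^p\to\RR$,
\[
\Big|\iint\big(\partial_t\psi+\tfrac\tau2\Delta\psi\big)(q-q')\,dy\,dt\Big|\le C\big(\|\psi\|_\infty+\|\nabla\psi\|_\infty\big)\,\dH(\Ps[q],\Ps[q']).
\]
\end{lemma}
\begin{proof}
Let $F=\int_0^1(\partial_t\psi+\frac\tau2\Delta\psi)(t,Y_t)\,dt$. Under either lift, It\^o's formula and Fact \ref{fact}(a) give
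\[
F=\psi(1,Y_1)-\psi(0,Y_0)-\int_0^1\langle\nabla\psi,(\alpha_t-\Xi)_y\rangle\,dt-\sqrt\tau\int_0^1\langle\nabla\psi,(dB_t)_y\rangle.
\]
Both lifts have entropy at most $C$, by Proposition \ref{prop:energy}. So the second moment of $F$ under each is at most $C(\|\psi\|_\infty+\|\nabla\psi\|_\infty)^2$. The claim follows from the Cauchy--Schwarz bound
\[
|E_\bR F-E_{\bR'}F|\le\dH(\bR,\bR')\,(2E_\bR F^2+2E_{\bR'}F^2)^{1/2}.\qedhere
\]
\end{proof}

\noindent\textbf{The sampling term.} Let $L=\lceil8n^{1/(2\beta+p+1)}\rceil$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^{p+1})$ with $\int\varphi(t,y)\,dy=0$ for all $t$. For a binary vector $\omega$ indexed by $\iota\in\{0,\dots,L-1\}^{p+1}$, put
\[
q^\omega(\xi)=1+\delta L^{-\beta}\sum_\iota\omega_\iota\,\varphi(L\xi-\iota),\qquad\xi=(t,y).
\]
For a small constant $\delta$, all these flows lie in $\cQ^\beta(M)$. The Varshamov--Gilbert lemma \cite[Lem.~2.9]{Tsy} provides the zero vector and at least $2^{L^{p+1}/8}$ others, any two of which differ in at least $L^{p+1}/8$ coordinates.

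For two such vectors let $h=q^\omega-q^{\omega'}$. Then
\[
\iint|\nabla h|^2\ge c\,\delta^2L^{2-2\beta},\qquad\|h\|_\infty+\|\nabla h\|_\infty\le C\delta L^{1-\beta}.
\]
Also $\iint h\,\partial_th=0$, because $h$ vanishes at $t=0$ and $t=1$. Lemma \ref{lem:sep} with $\psi=h$ gives $\dH(\Ps[q^\omega],\Ps[q^{\omega'}])\ge c\,\delta L^{1-\beta}$.

The relative entropy between the laws of the data under $q^\omega$ and under the uniform flow is at most
\[
n\|q^\omega-1\|_\infty^2\le C\delta^2nL^{-2\beta}\le C\delta^2L^{p+1}.
\]
For small $\delta$ this is below $\frac1{16}$ of the logarithm of the number of alternatives. By the multiple-testing bound \cite[Thm.~2.5]{Tsy}, every estimator then errs by at least half the separation, with probability bounded below, under some hypothesis. So the minimax risk is at least $cL^{2-2\beta}\ge c\,n^{-2(\beta-1)/(2\beta+p+1)}$.

\medskip\noindent\textbf{The time-grid term.} Take $q=1$ and $q'=1+\delta T^{-\beta}\sin(2\pi Tt)\cos(2\pi y_1)$. For small $\delta$, both lie in $\cQ^\beta(M)$. They agree at every observation time, so the data have the same law under both. Apply Lemma \ref{lem:sep} with $\psi=\cos(2\pi Tt)\cos(2\pi y_1)$. The Laplacian term integrates to zero in time, and the left side equals $\frac\pi2\delta T^{1-\beta}$. The two lifts are therefore at distance at least $cT^{1-\beta}$, and every estimator has risk at least $cT^{-2(\beta-1)}$ under one of them.

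The larger of the two lower bounds is at least $c\,r_{N,T}$. This completes the proof of Theorem \ref{thm:minimax}. \qed

\end{document}
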